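\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[cm]{fullpage}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tendsd}{\xrightarrow{\ d\ }}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{\sc Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{On the Kubilius--Skorniakov estimator of the Hurst index:\\
a short elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the strong consistency and asymptotic normality of
the Kubilius--Skorniakov estimator of the Hurst index for a stochastic
differential equation with unknown diffusion coefficient. It rests on one sixth
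moment bound and Lyapunov's theorem. The sampling conditions are weakened, and
the logarithmic factor in the original statement is corrected.

\medskip\noindent
{\small\emph{Keywords}: Hurst index, fractional Brownian motion, stochastic
differential equation, quadratic variation}
\end{abstract}

\section{Introduction}

A common way to give a continuous time model long memory is to drive it by a
fractional Brownian motion (fBm) $B^H$ with Hurst index $H\in(1/2,1)$. The
strength of the memory is then set by $H$, which has to be recovered from the
data. This note concerns discrete observations of a continuous solution of the
stochastic differential equation (SDE)
\begin{equation}\label{e:sde}
X_t=\xi+\int_0^t f(X_s)\,\dd s+\int_0^t g(X_s)\,\dd B^H_s,\qquad t\in[0,T],
\end{equation}
on a fixed interval, with $f$ and $g$ unknown.

For Gaussian processes, the limit theory of second order quadratic variations is
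developed in \cite{IL} and \cite{begyn}. Estimation of $H$ for SDEs is studied
in \cite{BL}, \cite{KM} and \cite{KSM}, and later in \cite{KMR}, \cite{GIST} and
\cite{Y}. Kubilius and Skorniakov \cite{KS} eliminated $g$ by dividing each
squared second difference of $X$ by a local quadratic variation taken on a finer
grid. Their main theorem \cite[Theorem~2.2]{KS} asserts that the resulting
estimator is strongly consistent and asymptotically normal. We know of no proof
of it other than theirs. Cont and Das \cite{CD} obtain consistency and rates for
a different estimator built from similar ratios.

The difficulty lies in the $n-1$ random denominators. In \cite{KS} all of them
are approximated simultaneously with relative error $o(n^{-1/2})$. This is done
by adapting a concentration inequality of \cite{BNP}, which comes from Malliavin
calculus, inserting a correlation sum evaluated in \cite{BC}, and deducing an
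almost sure uniform rate. The H\"older modulus of fBm and the limit theorems for
its quadratic variation are further inputs.

The point of this note is that no uniform rate is needed. The denominators only
have to stay away from zero, and their errors only have to be $o(n^{-1/2})$
\emph{on average}. One sixth moment bound gives both facts. A single pathwise
estimate then treats numerators and denominators alike. None of the inputs
listed above is quoted: the one limit theorem for fBm that we need is proved
along with the moment bound.

We keep from \cite{KS} the plan of freezing $g$ on each block and comparing the
statistic with the quadratic variation of $B^H$. The tools are classical.
Diagonalization of a Gaussian quadratic form, with eigenvalues bounded by row
sums, can be found in \cite{V} and \cite{K}. The moment count is that of
Cantelli's strong law, and the dyadic sum in Lemma~\ref{l:path} is Kolmogorov's
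chaining.

Section~\ref{s:result} states the theorem and compares it with the original
statement. Section~\ref{s:prelim} contains two lemmas, Section~\ref{s:proof} the
proof of the theorem, and Section~\ref{s:examples} two examples.

\section{Main result}\label{s:result}

Put $t^m_i=iT/m$ and
$\Delta^{(2)}_{i,m}X=X_{t^m_i}-2X_{t^m_{i-1}}+X_{t^m_{i-2}}$. For indexed
families of random variables, $a=O_\omega(b)$ means that $|a|\le\zeta b$ with
one a.s.\ finite random variable $\zeta$ serving for all values of the indices.
We need the two hypotheses of \cite{KS} only for uniform partitions: for every
$\eps\in(0,H-\frac12)$,
\begin{align*}
&\mathbf{(H)}&&X_{t^m_i}-X_{t^m_{i-1}}=O_\omega\big(m^{-(H-\eps)}\big),
&&1\le i\le m;\\
&\mathbf{(H_1)}&&\Delta^{(2)}_{i,m}X=g(X_{t^m_{i-1}})\,\Delta^{(2)}_{i,m}B^H
+O_\omega\big(m^{-2(H-\eps)}\big),&&2\le i\le m.
\end{align*}
Let $k_n\ge2$ be integers and $m_n=nk_n$. The estimator, denoted
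$\widehat H^{(2)}_n$ in \cite{KS}, is
\[
\widehat H_n=\frac12+\frac1{2\ln k_n}\ln\Bigg(\frac2n\sum_{k=2}^n
\frac{\big(\Delta^{(2)}_{k,n}X\big)^2}{W_{n,k-1}}\Bigg),\qquad
W_{n,k-1}=\sum_{i\in I_{n,k}}\big(\Delta^{(2)}_{i,m_n}X\big)^2,
\]
where $I_{n,k}=\{(k-2)k_n+2,\dots,kk_n\}$. Set $\widehat H_n=0$ if this formula
is undefined; the proof shows that a.s.\ this happens for only finitely many
$n$. Finally, let
\[
\rho_H(j)=-\frac{|j-2|^{2H}-4|j-1|^{2H}+6|j|^{2H}-4|j+1|^{2H}+|j+2|^{2H}}
{2(4-2^{2H})},\qquad \sigma_H^2=2\sum_{j\in\mathbb Z}\rho_H^2(j).
\]

\begin{theorem}\label{t:main}
Let $H\in(1/2,1)$ and let a solution $X$ of \eqref{e:sde} satisfy $\mathbf{(H)}$
and $\mathbf{(H_1)}$. Suppose that $g$ is Lipschitz,
\begin{equation}\label{e:nondeg}
\sup_{t\in[0,T]}\frac1{|g(X_t)|}<\infty\quad\text{a.s.},
\end{equation}
and $k_n/n\to\infty$. Then $\widehat H_n\to H$ a.s.\ and
\begin{equation}\label{e:clt}
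2\sqrt n\,\ln k_n\,(\widehat H_n-H)\tendsd N(0,\sigma_H^2).
\end{equation}
The same limit holds with $\ln(n/T)$ in place of $\ln k_n$ if and only if
$\ln k_n/\ln n\to1$.
\end{theorem}

\begin{remark}
In \cite{KS}, $k_n$ must grow faster than $n\ln n$ and at most polynomially.
Theorem~\ref{t:main} covers all such sequences. The limit theorem is printed
there with the factor $\ln(n/T)$, although the argument given there leads to
\eqref{e:clt}. Of the two choices proposed in \cite{KS}, the printed form is
true for $k_n=n\ln^\theta n$, $\theta>1$ (rounded to an integer), and false for
$k_n=n^2$; see Example~1. Thus Theorem~\ref{t:main} proves the printed statement
in every case where it is true, and corrects it in the others. These comments
refer to the arXiv text. We have not checked whether the factor was amended in
the journal version or in \cite{KMR}.
\end{remark}

\section{Preliminaries}\label{s:prelim}

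\subsection{Quadratic variation of fBm}

Write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $C$ for constants
depending only on $H$. For $2\le i\le m$ put
\[
v_m=(4-2^{2H})\Big(\frac Tm\Big)^{2H},\qquad
Y_{i,m}=\frac{\Delta^{(2)}_{i,m}B^H}{\sqrt{v_m}},\qquad
V_m=\frac1m\sum_{i=2}^mY_{i,m}^2 .
\]
Since $\E B^H_sB^H_t=\frac12(s^{2H}+t^{2H}-|t-s|^{2H})$, the $Y_{i,m}$ are
jointly Gaussian and standard, with $\E Y_{i,m}Y_{j,m}=\rho_H(i-j)$ for every
$m$. The following facts are well known.

\begin{lemma}\label{l:gauss}
$\|V_m-1\|_6\le Cm^{-1/2}$ and $\sqrt m\,(V_m-1)\tendsd N(0,\sigma_H^2)$.
\end{lemma}

\begin{proof}
Being a multiple of a fourth difference of $|x|^{2H}$, $\rho_H(j)$ is
$O(|j|^{2H-4})$. So the eigenvalues $\lambda_2,\dots,\lambda_m\ge0$ of the
covariance matrix $(\rho_H(i-j))_{i,j=2}^m$ are at most
$\sum_{j\in\mathbb Z}|\rho_H(j)|<\infty$. Their sum is $m-1$, and
diagonalization gives
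\[
m(V_m-1)+1\stackrel d=Q_m:=\sum_{i=2}^m\lambda_i(Z_i^2-1)
\]
with independent standard normal $Z_i$. In the expansion of $\E Q_m^6$, a term
vanishes if some index occurs exactly once. The other terms are uniformly
bounded and involve at most three distinct indices. Hence $\E Q_m^6\le Cm^3$,
which is the first claim. Moreover,
\[
\frac{\E Q_m^2}m=\frac2m\sum_{i=2}^m\lambda_i^2
=\frac2m\sum_{i,j=2}^m\rho_H^2(i-j)\longrightarrow\sigma_H^2>0,
\]
and the summands of $Q_m$ have uniformly bounded third absolute moments.
Lyapunov's central limit theorem gives the second claim.
\end{proof}

\subsection{A pathwise estimate}

Fix $\eps>0$ so small that $\gamma:=H-2\eps>1/2$.

\begin{lemma}\label{l:path}
Under the assumptions of Theorem~\ref{t:main}, uniformly in $m\ge n\ge 2$,
$2\le i\le m$ and $t\in[0,T]$ with $|t-t^m_{i-1}|\le T/n$,
\[
\frac{\big(\Delta^{(2)}_{i,m}X\big)^2}{v_m\,g^2(X_t)}
=Y_{i,m}^2+O_\omega\big(n^{-\gamma}(1+Y_{i,m}^2)\big).
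\]
\end{lemma}

\begin{proof}
For $s\in[0,T]$, let $s_l$ be $s$ rounded down to a multiple of $T/(2^ln)$. Then
$s_l-s_{l-1}$ is $0$ or $T/(2^ln)$, so continuity and $\mathbf{(H)}$ give
\[
X_s-X_{s_0}=\sum_{l\ge1}(X_{s_l}-X_{s_{l-1}})
=O_\omega\Big(\sum_{l\ge1}(2^ln)^{-\gamma}\Big)=O_\omega(n^{-\gamma}).
\]
If $|s-t|\le T/n$, then also $|s_0-t_0|\le T/n$, and hence
$X_s-X_t=O_\omega(n^{-\gamma})$. By \eqref{e:nondeg} and the Lipschitz property,
$g(X_s)/g(X_t)=1+O_\omega(n^{-\gamma})$. Take $s=t^m_{i-1}$ and divide
$\mathbf{(H_1)}$ by $\sqrt{v_m}\,g(X_t)$:
\[
\frac{\Delta^{(2)}_{i,m}X}{\sqrt{v_m}\,g(X_t)}
=\frac{g(X_s)}{g(X_t)}\,Y_{i,m}+O_\omega(m^{-\gamma})
=Y_{i,m}+O_\omega\big(n^{-\gamma}(1+|Y_{i,m}|)\big).
\]
It remains to square this relation.
\end{proof}

\section{Proof of the main theorem}\label{s:proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For $2\le k\le n$ define, suppressing the index $n$ on the left,
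\[
A_k=\frac{\big(\Delta^{(2)}_{k,n}X\big)^2}{v_n\,g^2(X_{t^n_{k-1}})},\qquad
D_k=\frac{W_{n,k-1}}{2k_nv_{m_n}\,g^2(X_{t^n_{k-1}})},\qquad
U_k=\frac1{2k_n}\sum_{i\in I_{n,k}}Y_{i,m_n}^2,\qquad
e_k=n^{-\gamma}+|U_k-1|.
\]
Since $v_n/v_{m_n}=k_n^{2H}$,
\begin{equation}\label{e:identity}
\widehat H_n-H=\frac{\ln S_n}{2\ln k_n},\qquad\text{where}\quad
S_n=\frac1n\sum_{k=2}^n\frac{A_k}{D_k}.
\end{equation}
Apply Lemma~\ref{l:path} at $t=t^n_{k-1}$, first with $m=n$ and $i=k$, then with
$m=m_n$, summing over $i\in I_{n,k}$. This gives
\begin{equation}\label{e:AD}
A_k=Y_{k,n}^2+O_\omega\big(n^{-\gamma}(1+Y_{k,n}^2)\big),\qquad
D_k=U_k+O_\omega\big(n^{-\gamma}(1+U_k)\big)=1+O_\omega(e_k).
\end{equation}
The set $I_{n,k}$ consists of $2k_n-1$ consecutive integers, so $U_k$ has the
law of $V_{2k_n}$. By Lemma~\ref{l:gauss},
\begin{equation}\label{e:moment}
\max_k\|e_k\|_6\le n^{-\gamma}+Ck_n^{-1/2}=o(n^{-1/2}).
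\end{equation}

\emph{Step 1: the denominators stay away from zero.} By \eqref{e:moment},
$\E\max_ke_k^6\le\sum_k\E e_k^6=o(n^{-2})$. Nonnegative random variables with
summable expectations tend to zero a.s., so $\max_ke_k\to0$ a.s. By
\eqref{e:AD}, a.s.\ $\min_kD_k\ge1/2$ for all large $n$.

\emph{Step 2: the errors are small on average.} For such $n$, \eqref{e:AD}
yields
\[
S_n-V_n=\frac1n\sum_{k=2}^n\frac{(A_k-Y_{k,n}^2)-Y_{k,n}^2(D_k-1)}{D_k}
=O_\omega(R_n),\qquad R_n:=\frac1n\sum_{k=2}^n(1+Y_{k,n}^2)\,e_k .
\]
By H\"older's inequality, which requires no independence, and \eqref{e:moment},
\[
\|R_n\|_3\le\frac1n\sum_{k=2}^n\|1+Y_{k,n}^2\|_6\,\|e_k\|_6=o(n^{-1/2}).
\]

\emph{Step 3: conclusion.} Both $\E R_n^3$ and $\E(V_n-1)^6$ are summable, so
$S_n\to1$ a.s. Also $\sqrt n\,R_n\to0$ in probability, so Lemma~\ref{l:gauss}
and Slutsky's theorem give $\sqrt n\,(S_n-1)\tendsd N(0,\sigma_H^2)$. As
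$\ln x\sim x-1$ for $x\to1$, the sequence $\sqrt n\,\ln S_n$ has the same limit.
Strong consistency and \eqref{e:clt} now follow from \eqref{e:identity}.

Replacing $\ln k_n$ by $\ln(n/T)$ multiplies the left side of \eqref{e:clt} by
$r_n=\ln(n/T)/\ln k_n$. This sequence is bounded and eventually positive. Along
a subsequence with $r_n\to r$ the limit law is $N(0,r^2\sigma_H^2)$, which
proves the last assertion.
\end{proof}

\begin{remark}
The companion result for known $g$, \cite[Theorem~2.1]{KS}, follows as well, and
there the factor $\ln(n/T)$ is correct. For $n>T$ the function
$\varphi_n(x)=(T/n)^{2x}(4-4^x)$ is a decreasing bijection of $(0,1)$ onto
$(0,3)$. The estimator is $\widetilde H_n=\varphi_n^{-1}(v_n\widetilde S_n)$,
where $\widetilde S_n=n^{-1}\sum_kA_k$. The first relation in \eqref{e:AD} uses
only $\mathbf{(H_1)}$ and \eqref{e:nondeg}. Since $V_n\to1$ a.s., it gives
$\widetilde S_n=V_n+O_\omega(n^{-\gamma})$. So $\widetilde H_n$ is a.s.\ defined
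for large $n$, and the mean value theorem for $\ln\varphi_n$ gives
\[
-\ln\widetilde S_n=(\widetilde H_n-H)
\Big(2\ln\frac nT+\frac{4^{x_n}\ln4}{4-4^{x_n}}\Big)
\]
with $x_n$ between $H$ and $\widetilde H_n$. The last fraction is positive, so
$\widetilde H_n\to H$ a.s. The fraction is therefore a.s.\ bounded, and
$2\sqrt n\,\ln(n/T)(\widetilde H_n-H)\tendsd N(0,\sigma_H^2)$ by
Lemma~\ref{l:gauss}.
\end{remark}

\section{Examples}\label{s:examples}

\subsection{Example 1}

Take $\xi=0$, $f=0$ and $g=1$, so that $X=B^H$. Then $\mathbf{(H_1)}$ and
\eqref{e:nondeg} are trivial, and $\mathbf{(H)}$ holds because fBm has H\"older
paths of every order below $H$. For $k_n=n^2$, \eqref{e:clt} gives
\[
2\sqrt n\,\ln\frac nT\,(\widehat H_n-H)\tendsd N(0,\sigma_H^2/4).
\]
So the change of normalization is needed even for fBm itself.

\subsection{Example 2}

Let $f$ be locally Lipschitz, let $g$ be Lipschitz, and let $X$ be a solution of
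\eqref{e:sde} with H\"older paths of every order below $H$. Then $\mathbf{(H)}$
is immediate, and $\mathbf{(H_1)}$ is checked as in \cite[Section~6]{KS}. With
$u=t^m_{i-1}$, $h=T/m$ and $\alpha=H-\eps$, its remainder is
\[
\Big(\int_u^{u+h}-\int_{u-h}^u\Big)
\Big([f(X_s)-f(X_u)]\,\dd s+[g(X_s)-g(X_u)]\,\dd B^H_s\Big)
=O_\omega(h^{1+\alpha}+h^{2\alpha})=O_\omega(m^{-2\alpha}).
\]
Here we used the Love--Young inequality \cite{Young}: if $\phi$ and $\psi$ are
H\"older of order $\alpha>1/2$ with constants $K$ and $L$, then
$|\int_a^b(\phi-\phi(y))\,\dd\psi|\le C_\alpha KL(b-a)^{2\alpha}$ for
$y\in[a,b]$. Theorem~\ref{t:main} therefore applies whenever \eqref{e:nondeg}
holds. This includes the Verhulst equation, $f(x)=\lambda x-x^2$ and
$g(x)=\sigma x$ with $\sigma\ne0$ and $\xi>0$. Indeed, its solution \cite{KSM}
\[
X_t=\frac{\xi\,e^{\lambda t+\sigma B^H_t}}
{1+\xi\int_0^te^{\lambda s+\sigma B^H_s}\,\dd s}
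\]
is positive and has the H\"older regularity of $B^H$.

\end{document}
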